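# A Wiener-Type Test for the Hybrid Extragradient-Like Method: Sharp Conditions and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid extragradient-like method of Wang, Xu, and Fang damps its predictor by weights $s_n\to1$ and adds an error term to its cutting half-spaces. We determine how far the weight condition can be relaxed when the error term may be redesigned freely. For step sizes at most $b<1/k$, where $k$ is the Lipschitz constant, and a constant inner averaging weight below one, a set of weight–step pairs supports a method converging on all problems if and only if an explicit series over dyadic scales diverges. If the series converges, one problem in $\mathbb R^3$ defeats every choice of pairs from the set and every error term. If the weights are bounded away from one, nonincreasing step sizes are defeated as well. Finally, for a variational inequality alone, a constant weight, and cuts retaining all solutions, we compute the optimal worst-case limiting relative residual with $m$ step sizes.

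## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection, and $F(T)$ is the fixed point set of $T$. We use the following terminology, in which the inequalities hold for all $x,y\in C$.

(i) $A:C\to H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$.

(ii) $B:C\to H$ is $\nu$-inverse-strongly monotone, $\nu>0$, if $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$.

(iii) $T:C\to C$ is $\mu$-strictly pseudocontractive, $0\le\mu<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+\mu\|(I-T)x-(I-T)y\|^2$.

The set $\mathrm{VI}(C,A)$ consists of the $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Given $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the solution set GMEP of the generalized mixed equilibrium problem [1] consists of the $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.$$
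For $\mu_i$-strict pseudocontractions $T_i$ and $\theta_i\in[\mu_i,1)$, put $T_i'=\theta_iI+(1-\theta_i)T_i$. Following [2], define
$$U_{n,n+1}=I,\qquad U_{n,i}=\gamma_iT_i'U_{n,i+1}+(1-\gamma_i)I,\qquad W_n=U_{n,1},$$
where $\gamma_i>0$ and $\sup_i\gamma_i<1$. The task is to compute $P_Fx_0$, where
$$F=\bigcap_iF(T_i)\cap\mathrm{VI}(C,A)\cap\mathrm{GMEP}.$$

In 2006, Nadezhkina and Takahashi [3] combined Korpelevich's extragradient step with a hybrid projection. In 2008, Takahashi, Takeuchi, and Kubota [4] introduced shrinking projections. In 2010, Ceng, Hadjisavvas, and Wong [5] damped the extragradient predictor and compensated for this by an error term in the cut.

In 2012, Wang, Xu, and Fang [6], extending Inchan [7], studied the scheme $C_1=C$, $x_1=P_Cx_0$,
$$
\begin{aligned}
u_n&=J_{r_n}(x_n-r_nBx_n),\\
y_n&=(1-s_n)u_n+s_nP_C(u_n-\lambda_nAu_n),\\
t_n&=P_C(u_n-\lambda_nAy_n),\qquad w_n=\beta_nx_n+(1-\beta_n)t_n,\\
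z_n&=\alpha_nx_n+(1-\alpha_n)W_nw_n,\\
C_{n+1}&=\{z\in C_n:\|z_n-z\|^2\le\|x_n-z\|^2+\varepsilon_n\},\\
x_{n+1}&=P_{C_{n+1}}x_0.
\end{aligned}\tag{1.1}
$$
Here $A$ is monotone and $k$-Lipschitz, $J_r$ is the resolvent of Lemma 2.1, and $\alpha_n,\beta_n,s_n\in[0,1]$. Their error term is
$$\varepsilon_n=3(1-s_n)b^2\|Au_n\|^2.\tag{1.2}$$
Their strong convergence theorem assumes $\inf\lambda_n>0$, $\lambda_n\le b<1/(2k)$, $s_n>3/4$, and $s_n\to1$. Thus the damping must disappear in the limit.

A better error term might be expected to remove this restriction. For instance, Malitsky and Semenov [8] dispensed with the predictor by using a correction of variable sign in the cut. Damped predictors also work in line search methods with other step rules and other separating half-spaces [9, 10].

We therefore allow $\varepsilon_n$ in (1.1) to be any real number, even one chosen with knowledge of the solution. Fix $0<b<1/k$ and put $I_j=(2^{-j-1}/k,\,2^{-j}/k]$. For $\Gamma\subset[0,1]\times(0,b]$ and $\beta\in[0,1]$, define
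$$
c=\frac{\gamma_1(1-\beta)}2,\qquad
\mathcal S_c(\Gamma)=\sum_{j=0}^\infty\sup\Big\{\frac{(s-c)_+}{1-s}:(s,\lambda)\in\Gamma,\ \lambda\in I_j\Big\}.\tag{1.3}
$$
An empty supremum is $0$, and the quotient is $\infty$ at $s=1$.

For $\beta_n\equiv\beta<1$, we prove that pairs $(s_n,\lambda_n)\in\Gamma$ and error terms can be chosen to solve every problem if and only if $\mathcal S_c(\Gamma)=\infty$. As in Wiener's test for boundary regularity, each dyadic scale contributes one term. We also show that weights bounded away from one require oscillating step sizes, and we find exactly what finitely many step sizes achieve for a variational inequality with a constant weight.

## 2. Preliminaries

Recall that $p=P_Cx$ if and only if $p\in C$ and
$$\langle x-p,y-p\rangle\le0,\quad\forall y\in C.\tag{2.1}$$

As in [6], $\varphi$ is convex and lower semicontinuous, and we assume:

(H1) $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$;

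(H2) $\Theta(\cdot,y)$ is weakly upper semicontinuous, and $\Theta(x,\cdot)$ is convex and lower semicontinuous;

(H3) for each $x\in H$ and $r>0$, some $y\in C$ satisfies $\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

The constants $k$, $b<1/k$, and $\gamma_i$ are fixed, and all step sizes lie in $(0,b]$. A *problem* consists of data $H,C,A,B,\Theta,\varphi,T_i,\theta_i$ as above with $F\ne\emptyset$, a point $x_0\in H$, and numbers $r_n$ with $0<\inf r_n\le\sup r_n<2\nu$. A run of (1.1) that produces an empty $C_n$ counts as nonconvergent.

**Lemma 2.1** (see [1, 11]). *For $r>0$ and $x\in H$, exactly one point $z=J_rx\in C$ satisfies*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $J_r$ is firmly nonexpansive.*

**Lemma 2.2** (see [12, 13]). *Each $T_i'$ is nonexpansive. The limit $Wx=\lim_nW_nx$ exists for every $x\in C$, and $F(W)=\bigcap_iF(T_i)$.*

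For $0<r<2\nu$, GMEP is the fixed point set of the nonexpansive mapping $J_r(I-rB)$. Hence GMEP is closed and convex, as are $\mathrm{VI}(C,A)$, each $F(T_i)$, and $F$. If $q\in\mathrm{GMEP}$ and $u=J_r(x-rBx)$, then
$$\langle x-u,u-q\rangle\ge r\langle Bx-Bq,u-q\rangle\ge-\frac r{4\nu}\|x-u\|^2,$$
so
$$\|u-q\|^2\le\|x-q\|^2-\Big(1-\frac r{2\nu}\Big)\|x-u\|^2.\tag{2.2}$$
Since $T_1'U_{n,2}$ is nonexpansive and fixes $F$, we also have
$$\|W_nw-q\|^2\le\|w-q\|^2-\frac{1-\gamma_1}{\gamma_1}\|w-W_nw\|^2,\quad q\in F.\tag{2.3}$$

For one step from $u\in C$, write
$$
\begin{gathered}
p=P_C(u-\lambda Au),\quad y=(1-s)u+sp,\quad t=P_C(u-\lambda Ay),\\
v=u-p,\quad d=u-t,\quad \Delta=2\lambda\langle Ay,y-t\rangle-\|d\|^2.
\end{gathered}\tag{2.4}
$$
The quantity $\Delta$ and part (i) below are standard in extragradient analysis; compare [14].

**Lemma 2.3.** *Let $s\in[0,1]$ and $h=\lambda k\in(0,1]$.*

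(i) *We have $\|d-v\|\le h\|v\|$, and $\|t-q\|^2\le\|u-q\|^2+\Delta$ for $q\in\mathrm{VI}(C,A)$.*

(ii) *We have $\Delta\le2(1-s)\lambda\langle Au,v\rangle-(1-h^2)\|v\|^2\le2(1-s)\lambda^2\|Au\|^2$.*

(iii) *If $C$ is a cone and $A$ is linear and skew, then*
$$2\langle d,u\rangle\le\|d\|^2+\|v\|^2-2(1-s)\lambda\langle Au,v\rangle.$$

*Proof.* Put $e=d-v=p-t$. Then $\|e\|\le\lambda\|Au-Ay\|\le h\|v\|$. By (2.1) and monotonicity,
$$\langle d,t-q\rangle\ge\lambda\langle Ay,t-q\rangle\ge\lambda\langle Ay,t-y\rangle.\tag{2.5}$$
Expanding $\|d+(t-q)\|^2$ proves (i).

Next, $y-t=e+(1-s)v$ gives
$$\Delta=2\lambda\langle Ay,e\rangle-\|v+e\|^2+2(1-s)\lambda\langle Ay,v\rangle.\tag{2.6}$$
By (2.1), $\lambda\langle Au,e\rangle\le\langle v,e\rangle$. The first two terms of (2.6) therefore sum to at most $2h\|v\|\|e\|-\|v\|^2-\|e\|^2\le-(1-h^2)\|v\|^2$. Monotonicity gives $\langle Ay,v\rangle\le\langle Au,v\rangle$. Since $\|v\|\le\lambda\|Au\|$, this proves (ii).

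In (iii), both inequalities of (2.5) are equalities for $q=0$, so $2\langle d,u\rangle=\|d\|^2-\Delta$. Moreover, $\langle Ay,v\rangle=\langle Au,v\rangle$ by skewness, and $\lambda\langle Ay,e\rangle\ge\langle d,e\rangle$ by (2.1). Thus (2.6) gives $\Delta\ge\|e\|^2-\|v\|^2+2(1-s)\lambda\langle Au,v\rangle$. □

Fix $u\in C$ and $a\in H$, and put $v(\lambda)=u-P_C(u-\lambda a)$. By (2.1), $v(\lambda)$ vanishes either for every $\lambda>0$ or for none. In the latter case define
$$R(\lambda)=\frac{\lambda\langle a,v(\lambda)\rangle}{\|v(\lambda)\|^2}.$$
Zarantonello's formula for the directional derivative of $P_C$ [15] implies $R(\lambda)\to1$ as $\lambda\downarrow0$. The next two lemmas show that $R-1$ is summable over dyadic scales and can dominate any summable sequence.

**Lemma 2.4.** *If $v(\lambda)\neq0$, then $R\ge1$ and $\sum_{j\ge0}\sup_{I_j}(R-1)<\infty$.*

*Proof.* The vector $g(\lambda)=v(\lambda)/\lambda$ is the projection of $a$ onto $(u-C)/\lambda$. Hence
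$$\langle a-g(\lambda),v(\lambda)-v(\mu)\rangle\ge0,\quad\mu\ge0.\tag{2.7}$$
Taking $\mu=0$ gives $D(\lambda):=\langle a-g(\lambda),g(\lambda)\rangle\ge0$. Note that $R-1=D/\|g\|^2$.

The sets $(u-C)/\lambda$ contain $0$ and shrink as $\lambda$ grows. Thus $\psi(\lambda)=\|a-g(\lambda)\|$ is nondecreasing, and $\psi(\lambda)<\|a\|$ because $g(\lambda)\ne0$. Taking $\mu=2\lambda$ in (2.7), we get
$$\psi(2\lambda)^2-\psi(\lambda)^2\ge2\langle a-g(\lambda),g(\lambda)-g(2\lambda)\rangle\ge D(\lambda).$$
Consequently $\sup_{I_j}D\le\psi(2^{1-j}/k)^2-\psi(2^{-1-j}/k)^2$, and these bounds sum to at most $2\|a\|^2$. Finally, $\|g(\lambda)\|\ge\|a\|-\psi(1/k)>0$ for $\lambda\le1/k$. □

The converse uses the cone over a planar convex set with accumulating corners. Such planar sets and cone liftings appear in other counterexamples about projections [16, 17].

**Lemma 2.5.** *Let $k=1$, $u=(0,0,1)$, and $a=\frac14(-1,1,0)$. For every summable sequence $\rho_j\ge0$, there is a closed convex cone $C\subset\mathbb R^3$ containing $u$ such that $v(\lambda)\ne0$ and $R(\lambda)\ge1+\rho_j$ for all $j\ge0$ and $\lambda\in I_j$.*

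*Proof.* Put $M=1+\sup_j\rho_j$, $\eta_j=2^{-j}/(32M)$, and
$$f(r)=16M\sum_i\rho_i(r-\eta_i)_+.$$
This function is convex, and $f(r)/r\to0$ as $r\downarrow0$. Choose $r_0\in(0,1]$ with $f(r)\le r/2$ on $[0,r_0]$, and set
$$Q=\{(r,\xi):0\le r\le r_0,\ f(r)\le\xi\le1\},\qquad C=\mathbb R_+(Q\times\{1\}).$$

Let $\lambda\in I_j$ and $\ell=\lambda/4$. Write $p=P_C(\ell,-\ell,1)=\tau(r,\xi,1)$ with $(r,\xi)\in Q$, and put
$$N=(\ell,-\ell,1)-p=(\ell-\tau r,\,-\ell-\tau\xi,\,1-\tau).$$
The functional $\langle N,\cdot\rangle$ is nonpositive on $C$ and vanishes at $p$. Testing it at $u$ gives $\tau\ge1$. Hence $(r,\xi)$ maximizes $N_1r'+N_2\xi'$ over $Q$, with maximum $\tau-1$. Since $N_2\le-\ell$, we have $\xi=f(r)$. If $r=0$, the maximum would be $0$ and $N=(\ell,-\ell,0)$, whereas $(r_0,f(r_0))$ gives a positive value. So $r>0$ and $v\ne0$.

Now
$$0\le\tau-1=\ell(r-\xi)-\tau(r^2+\xi^2)\le\ell r-r^2.$$
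Thus $r\le\ell\le1/4$ and $\tau-1\le r/4\le1/16$. It follows that
$$\|v\|^2=\tau^2(r^2+\xi^2)+(\tau-1)^2\le2r^2,\qquad \lambda\langle a,v\rangle=\ell\tau(r-\xi)\ge\frac{\ell r}2.$$
If $r\le\eta_j$, then $R(\lambda)\ge\lambda/(16r)\ge M$, as required.

Suppose $r>\eta_j$. Maximality gives $N_1\ge|N_2|f'_-(r)$. Since $N=v-\lambda a$,
$$\lambda\langle a,v\rangle-\|v\|^2=\langle N,p-u\rangle=\tau-1\ge|N_2|\big(rf'_-(r)-f(r)\big)\ge16M\ell\rho_j\eta_j.$$
Dividing by $\|v\|^2\le2\ell^2$ gives $R(\lambda)-1\ge2^{-j}\rho_j/\lambda\ge\rho_j$. □

## 3. Strong Convergence Theorems and Counterexamples

Let $\Delta_n$ be the quantity (2.4) at $(u_n,s_n,\lambda_n)$. Define
$$
\begin{aligned}
E_n&=(1-\beta_n)\Big[\Delta_n-\Big(1-\frac{r_n}{2\nu}\Big)\|x_n-u_n\|^2-\beta_n\|x_n-t_n\|^2\Big]-\frac{1-\gamma_1}{\gamma_1}\|w_n-W_nw_n\|^2,\\
\varepsilon_n^*&=(1-\alpha_n)\big(E_n-\alpha_n\|x_n-W_nw_n\|^2\big).
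\end{aligned}\tag{3.1}
$$
This error term requires no additional operator evaluations or projections.

**Theorem 3.1.** *Suppose that $\limsup\alpha_n<1$ and $0\le\beta\le\liminf\beta_n\le\limsup\beta_n<1$. Let $\Gamma$ be the set of cluster points of $(s_n,\lambda_n)$ in $[0,1]\times(0,b]$, and let $c$ be as in (1.3). If $\mathcal S_c(\Gamma)=\infty$, then on every problem (1.1) with $\varepsilon_n=\varepsilon_n^*$ converges strongly to $P_Fx_0$.*

*Proof.* Steps 1, 2, and 5 follow the usual shrinking projection argument [4, 6].

*Step 1* ($F\subset C_n$). Expand $\|w_n-q\|^2$ and apply (2.2), Lemma 2.3(i), and (2.3). This gives
$$\|W_nw_n-q\|^2\le\|x_n-q\|^2+E_n,\quad q\in F.\tag{3.2}$$
For every $q\in H$,
$$\|z_n-q\|^2-\|x_n-q\|^2-\varepsilon_n^*=(1-\alpha_n)\big(\|W_nw_n-q\|^2-\|x_n-q\|^2-E_n\big).\tag{3.3}$$
So the closed convex sets $C_n$ contain $F$, and the iteration is well defined.

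*Step 2* ($x_n$ converges). For $m\ge n$, (2.1) gives $\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2$. Also $\|x_n-x_0\|\le\|P_Fx_0-x_0\|$. Hence $x_n\to z\in\bigcap_nC_n$. By (2.2), (2.3), and Lipschitz continuity, all vector sequences in (1.1) are bounded. Taking $q=z$ in (3.3), we obtain
$$\limsup_n\big(\|x_n-W_nw_n\|^2-E_n\big)\le0.\tag{3.4}$$

*Step 3* ($z\in F(W)\cap\mathrm{GMEP}$). We have $\liminf(1-s_n)\lambda_n=0$. Otherwise $\Gamma\subset[0,1-\delta]\times[\delta,b]$ for some $\delta>0$, and the series would be finite. By Lemma 2.3(ii), $\limsup\Delta_n\le0$ along a subsequence. Along it, (3.1) and (3.4) force $u_n$, $w_n$, and $W_nw_n$ to tend to $z$.

Since $\|W_nw_n-Wz\|\le\|w_n-z\|+\|W_nz-Wz\|$, we get $Wz=z$. Taking the upper limit in the inequality defining $u_n$, with (H2) and the lower semicontinuity of $\varphi$, gives $z\in\mathrm{GMEP}$. Now (2.2) with $q=z$ shows that the whole sequence $u_n$ tends to $z$.

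*Step 4* ($z\in\mathrm{VI}(C,A)$). By the Cauchy–Schwarz inequality,
$$\|x_n-W_nw_n\|^2+\frac{1-\gamma_1}{\gamma_1}\|w_n-W_nw_n\|^2\ge(1-\gamma_1)\|x_n-w_n\|^2.$$
Since $x_n-w_n=(1-\beta_n)(x_n-t_n)$, the expression in (3.4) is at least
$$(1-\beta_n)\big[(1-\gamma_1(1-\beta_n))\|x_n-t_n\|^2-\Delta_n\big].$$
Fix $(s,\lambda)\in\Gamma$ and pass to the limit along a subsequence with $(s_n,\lambda_n)\to(s,\lambda)$. In the notation (2.4) with $u=z$, we get $(1-2c)\|d\|^2\le\Delta$.

Put $h=\lambda k$. We have $\|d\|\ge(1-h)\|v\|$ and $(1-2c)(1-h)^2+1-h^2\ge2(1-c)(1-h)$. Lemma 2.3(ii) therefore yields
$$(1-c)(1-h)\|v\|^2\le(1-s)\lambda\langle Az,v\rangle.\tag{3.5}$$
Suppose $z\notin\mathrm{VI}(C,A)$, and form $R$ with $u=z$ and $a=Az$. Then (3.5) gives $s<1$ and
$$\frac{(s-c)_+}{1-s}\le\frac{R(\lambda)-1+h}{1-h}\le\frac{R(\lambda)-1+2^{-j}}{1-bk},\quad\lambda\in I_j.$$
By Lemma 2.4, $\mathcal S_c(\Gamma)<\infty$, a contradiction.

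*Step 5* ($z=P_Fx_0$). We have shown that $z\in F$ and $\|z-x_0\|\le\|P_Fx_0-x_0\|$. □

The next theorem is the main result. It shows that no other error term can weaken the series condition.

**Theorem 3.2.** *Let $\beta\in[0,1]$ and $\Gamma\subset[0,1]\times(0,b]$, and suppose $\mathcal S_c(\Gamma)<\infty$. There is a problem in $\mathbb R^3$, with $C$ a cone, $A$ linear and skew, $F=\{0\}$, and $\|x_0\|=1$, that has the following property. For all choices of*
$$(s_n,\lambda_n)\in\Gamma,\qquad\alpha_n\in[0,1],\qquad\beta_n\in[0,\beta],\qquad\varepsilon_n\in\mathbb R,$$
*we have $x_n=x_0$ as long as $0\in C_n$. In particular, no such run converges to the solution.*

*Proof.* Rescaling $A$ and the step sizes, we may take $k=1$.

*Step 1* (the problem). Finiteness of the series implies that $s$ is bounded away from $1$ on $\Gamma$. Thus the numbers
$$\rho_j=\sup\Big\{\frac{(s-c)_++6\lambda}{1-s}:(s,\lambda)\in\Gamma,\ \lambda\in I_j\Big\}$$
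are summable. Take $C,u,a$ from Lemma 2.5, and set
$$x_0=u,\qquad A\xi=\tfrac14(-\xi_3,\ \xi_3,\ \xi_1-\xi_2),\qquad T_1\xi=\|\xi\|u.$$
Let $T_i=I$ for $i\ge2$, let $\theta_i=0$ for all $i$, and let $\Theta,\varphi,B$ vanish.

The operator $A$ is skew, $\|A\|\le1/2$, and $Au=a$. The mapping $T_1:C\to C$ is nonexpansive, with fixed point set $\mathbb R_+u$. Since $v(\lambda)\ne0$, the point $u$ does not solve the variational inequality, and by homogeneity neither does any positive multiple of it. Hence $F=\{0\}$. Also $u_n=x_n$ and $W_n=\gamma_1T_1+(1-\gamma_1)I$.

*Step 2* (the extragradient step at $u$). Let $(s,\lambda)\in\Gamma$. By construction, $(1-s)R(\lambda)\ge1-c+6\lambda$. Lemma 2.3(iii) gives
$$2\langle d,u\rangle\le\|d\|^2-(1-2c+12\lambda)\|v\|^2.$$
Since $\|d\|^2\le(1+3\lambda)\|v\|^2$ and $(1-2c+2\lambda)(1+3\lambda)\le1-2c+11\lambda$, it follows that $\langle d,u\rangle\le(c-\lambda)\|d\|^2$. Moreover, $\|d\|\le2\|v\|\le\lambda\le1$. Therefore
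$$\langle d,u\rangle\le c\|d\|^2(1-\|d\|^2).\tag{3.6}$$

*Step 3* (the full step at $u$). Suppose $x_n=u$. Then $w_n=u-(1-\beta_n)d$. Put $\delta=\|w_n-u\|^2\le\|d\|^2$. Since $c\le\gamma_1(1-\beta_n)/2$, (3.6) gives
$$\langle w_n,u\rangle\ge1-\tfrac12\gamma_1\delta(1-\delta).$$
Hence $\|w_n\|^2=2\langle w_n,u\rangle-1+\delta\ge1+\zeta$, where $\zeta=\delta-\gamma_1\delta(1-\delta)\in[0,\delta]$. From $\sqrt{1+\zeta}\ge1+(\zeta-\delta^2)/2$ we obtain
$$\|w_n\|\ge1+\tfrac12(1-\gamma_1)\delta(1-\delta).$$
Combining the last two displays,
$$\langle W_nw_n,u\rangle=\gamma_1\|w_n\|+(1-\gamma_1)\langle w_n,u\rangle\ge1.$$
Thus $\langle u-z_n,u\rangle\le0$ for every $\alpha_n\in[0,1]$.

*Step 4* (the cut). The function $\phi(q)=\|z_n-q\|^2-\|u-q\|^2$ satisfies
$$\phi(u)-\phi(0)=2\langle u-z_n,u\rangle\le0.$$
So the set $\{\phi\le\varepsilon_n\}$ contains $u$ whenever it contains $0$. By induction, $x_n=u$ as long as $0\in C_n$. Once a closed set $C_n$ omits $0$, all later iterates lie in it and cannot converge to $0$. □

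**Corollary 3.3.** *Let $\beta_n\equiv\beta\in[0,1)$ and $\Gamma\subset[0,1]\times(0,b]$. The following are equivalent.*

(a) *$\mathcal S_c(\Gamma)=\infty$.*

(b) *There is one sequence $(s_n,\lambda_n)$ in $\Gamma$ for which (1.1), with $\varepsilon_n=\varepsilon_n^*$ and $\limsup\alpha_n<1$, converges strongly to $P_Fx_0$ on every problem.*

(c) *For each problem in $\mathbb R^3$, some choice of $(s_n,\lambda_n)\in\Gamma$, $\alpha_n\in[0,1]$, and $\varepsilon_n\in\mathbb R$ gives $x_n\to P_Fx_0$.*

*Proof.* Under (a), use each element of a countable dense subset of $\Gamma$ infinitely often and apply Theorem 3.1. This gives (b), which implies (c). Theorem 3.2 shows that (c) implies (a). □

For example, a constant weight $s$, with all steps in $(0,b]$ available, passes the test exactly when $s>c$. Since $c<1/2$, this includes every $s\ge1/2$. For $p>0$, the set
$$\Gamma=\big\{\big(c+\tfrac12(j+1)^{-p},\ 2^{-j}b\big):j\ge0\big\}$$
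passes exactly when $p\le1$. When the steps are bounded below, as in [6], we get a criterion for individual sequences.

**Corollary 3.4.** *Suppose that $\inf\lambda_n>0$, $s_n<1$ for all $n$, $\limsup\alpha_n<1$, and $\limsup\beta_n<1$. If $\limsup s_n=1$, the original scheme (1.1)–(1.2) converges strongly to $P_Fx_0$ on every problem. If $\limsup s_n<1$, there is a problem on which no error terms make (1.1) converge to $P_Fx_0$.*

*Proof.* By Lemma 2.3(ii), the term (1.2) is at least $\max\{\Delta_n,0\}\ge\varepsilon_n^*$. Hence $F\subset C_n$ and $x_n\to z\in\bigcap_nC_n$. Choose a subsequence with $(s_n,\lambda_n)\to(1,\lambda)$. Along it $\varepsilon_n\to0$, so $z_n\to z$ and $W_nw_n\to z$. Then (3.2) gives $\liminf E_n\ge0$, so (3.4) holds along this subsequence. Steps 3–5 of Theorem 3.1 apply to it with $\Gamma=\{(1,\lambda)\}$.

In the second case $\sup s_n<1$, and the steps meet only finitely many $I_j$. Apply Theorem 3.2 with $\beta=1$ and $\Gamma=\{(s_n,\lambda_n):n\ge1\}$. □

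With weights bounded away from one, the test demands arbitrarily small steps. Simply letting the steps decrease does not work, however slowly or adaptively this is done.

**Theorem 3.5.** *Let $\bar s\in[0,1)$ and $M\ge1$. There is a problem in $\mathbb R^3$, with $C$ a polyhedral cone and $A$ linear and skew, on which no run of (1.1) satisfying*
$$s_n\le\bar s,\qquad\lambda_n\le M\lambda_j\quad(j\le n)$$
*converges to $P_Fx_0$, whatever $\alpha_n,\beta_n\in[0,1]$ and $\varepsilon_n\in\mathbb R$ are used.*

*Proof.* Take $k=1$, $\sigma=1-\bar s$, $\eta=\sigma/(2M)$, and $\tau=\eta/2$. Let all $T_i=I$, let $\Theta,\varphi,B$ vanish, and set
$$C=\{\xi:\xi_1,\xi_2\ge0\},\qquad A\xi=\tfrac12(-\tau\xi_3,\ \xi_3,\ \tau\xi_1-\xi_2),\qquad x_0=(-1,1,1).$$
Then $F=\mathbb R_+(1,\tau,0)$, so $P_Fx_0=0$. Write $\ell=\lambda/2$ and $\ell_n=\lambda_n/2$.

*Step 1* (the normals). Let $u=(0,\vartheta,1)$ with $\vartheta\ge\eta\ell$, and let $s\le\bar s$. In (2.4) we have $y=(s\ell\tau,y',y'')$, where $y'\ge\sigma\vartheta$ and $y''=1+s\ell\vartheta$. Thus
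$$d=\big(-\ell\tau y'',\ \min\{\vartheta,\ell y''\},\ -\ell(y'-s\ell\tau^2)\big).$$
Our constants give $\ell\tau^2\le\sigma\vartheta/2$ and $\ell\tau y''\le\tau(\eta^{-1}+\ell^2)\vartheta\le\vartheta$. Hence the coordinates of $d$ satisfy
$$d_2>0,\qquad d_1+d_2\ge0,\qquad d_3\le-\tfrac12\sigma\ell d_2.\tag{3.7}$$
By homogeneity, (3.7) also holds at positive multiples of $u$.

*Step 2* (the iterates). We claim that, as long as $0\in C_n$, the set $C_n$ contains $(0,0,1)$, and $x_n$ is a positive multiple of $(0,\vartheta_n,1)$ with $\vartheta_n\ge\eta\ell_n$. This holds for $x_1=(0,1,1)$.

Assume it for all $j<n$, and let $0\in C_n$. Each vector $x_j-z_j$ is a nonnegative multiple of $x_j-t_j$. So every nontrivial cut so far has the form $\langle d,\cdot\rangle\le\kappa$, where $\kappa\ge0$ and $d$ satisfies (3.7) with $\ell=\ell_j$. Since $\eta\ell_n\le\sigma\ell_j/2$, the set $C_n$ contains the sector
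$$S=\{(0,\xi_2,\xi_3):0\le\xi_2\le\eta\ell_n\xi_3\},$$
and in particular $(0,0,1)$.

Write $x_n=\xi$. Either $\xi=(0,0,1)$ or $\|\xi-x_0\|^2<2$, and in both cases $0<\xi_3<2$. The point $\xi'=(0,(\xi_2-\xi_1)_+,\xi_3)$ belongs to $C_n$. Indeed, this follows from $d_1+d_2\ge0$ if $\xi_2\ge\xi_1$, and otherwise $\xi'\in S$. By (2.1),
$$0\ge\langle x_0-\xi,\xi'-\xi\rangle=(1+\xi_1)\xi_1-(1-\xi_2)\min\{\xi_1,\xi_2\}\ge\xi_1^2.$$
Thus $\xi_1=0$. Finally, $\eta\ell_n\xi_3<1$. If $\xi_2<\eta\ell_n\xi_3$, the point $(0,\eta\ell_n\xi_3,\xi_3)\in S$ would be closer to $x_0$ than $\xi$ is. This proves the claim.

Consequently either some $C_n$ omits $0$, or $\|x_n-x_0\|\le\sqrt2<\|x_0\|$ for all $n$. In neither case does $x_n$ tend to $0$. □

*Remark 3.6.* These results compare with [6, Theorem 3.1] as follows.

(i) For the original scheme, $b<1/(2k)$ becomes $b<1/k$, the bound $s_n>3/4$ is dropped, and $s_n\to1$ becomes $\limsup s_n=1$. Under the hypotheses of Corollary 3.4, the last condition is necessary for every error term.

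(ii) With the error term (3.1), permanent damping is possible down to the threshold in (1.3). The steps must then oscillate, in the sense that $\sup_{j\le n}\lambda_n/\lambda_j=\infty$.

(iii) Corollary 3.3 classifies sets of parameters. For a prescribed sequence with $\inf\lambda_n=0$, we give a sufficient condition and necessary conditions, but no equivalence.

(iv) The counterexamples concern cuts with normal $x_n-z_n$, as in (1.1). They do not apply to the different half-spaces of [8–10].

## 4. Application

We now consider a variational inequality alone, so that all $T_i=I$ and $\Theta,\varphi,B$ vanish. Fix $s_n\equiv s\in(0,1)$ and put $\sigma=1-s$. We measure accuracy by the relative residual
$$\operatorname{res}(z)=\frac{k\|z-P_C(z-Az/k)\|}{\|Az\|}\in[0,1],$$
with value $0$ when $Az=0$. It vanishes exactly at solutions. Define
$$\omega_0=\sqrt s,\qquad\omega_j=\frac1\sigma\Big(\omega_{j-1}+\frac s{\omega_{j-1}}\Big),\qquad e_m(s)=\frac1{\sqrt{1+\omega_m^2}}.$$

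**Theorem 4.1.** *Let $m\ge1$ and $\delta>0$.*

(i) *There are $m$ step sizes in $(0,b]$, independent of the problem, with the following property. If they are used cyclically with $\alpha_n=\beta_n=0$ and $\varepsilon_n=\Delta_n$, then $F\subset C_n$ for all $n$, and $x_n$ converges strongly to a point $z$ with $\operatorname{res}(z)\le e_m(s)+\delta$.*

(ii) *For any $m$ step sizes in $(0,b]$, there are a skew linear variational inequality on a polyhedral cone $C\subset\mathbb R^3$ and a point $x_0\in C$ with $\operatorname{res}(x_0)\ge e_m(s)-\delta$ such that every run of (1.1) using only these steps and keeping $F\subset C_n$ remains at $x_0$.*

*Proof. Step 1* (the upper bound). For $0<\epsilon\le bk$, put $\ell_j=\epsilon^{m+1-j}/k$ for $1\le j\le m+1$, and use the steps $\ell_1,\dots,\ell_m$. Here $\varepsilon_n^*=\Delta_n$, so Steps 1 and 2 of Theorem 3.1 give $F\subset C_n$ and $x_n\to z\in\bigcap_nC_n$. Passing to the limit in the cuts gives $\|d\|^2\le\Delta$ at $u=z$ for each of the $m$ steps. Thus (3.5) holds for them with $c=0$.

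Suppose $\operatorname{res}(z)>e_m(s)+\delta$. Put $a=Az/\|Az\|$ and
$$g_j=\frac{z-P_C(z-\ell_jAz)}{\ell_j\|Az\|}.$$
Then $\|g_j\|\le1$. By (3.5) and (2.7),
$$
\begin{gathered}
(1-\epsilon)\|g_j\|^2\le\sigma\langle a,g_j\rangle,\qquad\langle a-g_j,g_{j+1}\rangle\le\epsilon\quad(1\le j\le m),\\
(e_m(s)+\delta)^2\le\|g_{m+1}\|^2\le\langle a,g_{m+1}\rangle.
\end{gathered}\tag{4.1}
$$
These vectors may be regarded as lying in $\mathbb R^{m+2}$. If such a problem existed for arbitrarily small $\epsilon$, compactness would give a solution of (4.1) with $\epsilon=0$ and $\|a\|=1$.

For that solution, downward induction gives $\pi_j:=\langle a,g_j\rangle>0$. Write $g_j=\pi_j(a+\zeta_j)$ with $\zeta_j\perp a$. For $j\le m$, we have $\pi_j(1+\|\zeta_j\|^2)\le\sigma$ and $1\le\pi_j(1+\|\zeta_j\|\|\zeta_{j+1}\|)$. Hence
$$s+\|\zeta_j\|^2\le\sigma\|\zeta_j\|\|\zeta_{j+1}\|.$$
The function $\omega+s/\omega$ is minimal at $\sqrt s$ and increases thereafter, so $\|\zeta_{m+1}\|\ge\omega_m$. Then $\|g_{m+1}\|\le\pi_{m+1}/\|g_{m+1}\|\le e_m(s)$, a contradiction. This proves (i).

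*Step 2* (a polygon). Let $\ell_1<\dots<\ell_m$ now be the given steps. Put $\tau_i=1/\omega_i$ for $i\ge0$ and $\kappa_i=s\sigma/(s+\omega_{i-1}^2)$ for $i\ge1$. The $\tau_i$ decrease, and the recursion gives
$$0<\kappa_i\le\sigma/2,\qquad\kappa_i(\sigma-\kappa_i)=s\tau_i^2.\tag{4.2}$$
With $a=(1,0)$, define
$$V=\{(\pi,\chi):\pi\le\tau_i\chi+\ell_i\kappa_i,\ 1\le i\le m\},\qquad \mathbb D=\{g\in\mathbb R^2:\|g\|^2\le\sigma\langle a,g\rangle\}.$$
The vector $(1,\omega_m)$ is a recession direction of $V$. By (2.1),
$$\|P_{V/\lambda}\,a\|\ge e_m(s),\quad\lambda>0.\tag{4.3}$$

We claim that $g=(\pi,\chi)=P_{V/\ell_j}\,a$ lies in the disc $\mathbb D$ for each $j$. Since $a\notin V/\ell_j$, we have $a-g=(1-\pi)(1,-\tau)$. Here $\pi<1$ and $\tau=\sum p_i\tau_i$, with convex weights $p_i$ supported on the active constraints. In particular, $\chi>0$.

If $\pi\ge\tau_{j-1}\chi$, the $j$th constraint places $g$ in the triangle with vertices $0$, $(\kappa_j,0)$, and $\sigma(1,\omega_{j-1})/(1+\omega_{j-1}^2)$. All three belong to $\mathbb D$.

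Otherwise no constraint with $i<j$ is active, so
$$\kappa:=\pi-\tau\chi=\sum p_i\kappa_i\ell_i/\ell_j\ge\sum p_i\kappa_i.$$
Direct calculation gives $\kappa<1$ and
$$\sigma\pi-\|g\|^2=\frac{\kappa(\sigma-\kappa)-s\tau^2}{1+\tau^2},\qquad\|a-g\|^2=\frac{(1-\kappa)^2}{1+\tau^2}.$$
It suffices to prove $\kappa(\sigma-\kappa)\ge s\tau^2$. If $\kappa\le\sigma/2$, this follows from (4.2) and Jensen's inequality, because $x(\sigma-x)$ is increasing and concave on $[0,\sigma/2]$. If $\kappa>\sigma/2$, use the identity
$$x(\sigma-x)+s-(1-x)^2=(2x-\sigma)(1-x).$$
At $x=\kappa_j$ it gives $(1-\kappa_j)^2/(1+\tau_j^2)\ge s$. The left side is the squared distance from $a$ to the $j$th half-plane of $V/\ell_j$, so $\|a-g\|^2\ge s$. At $x=\kappa$ the identity now gives $\kappa(\sigma-\kappa)\ge(1-\kappa)^2-s\ge s\tau^2$. The claim follows.

*Step 3* (the lower bound). Choose $s'\in(s,1)$ with $e_m(s')>e_m(s)-\delta$, and perform Step 2 with $s'$ in place of $s$. For $L\ge1/k$, let
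$$C=\{(-\pi,-\chi,\zeta):\pi\le\tau_i\chi+\ell_i\kappa_i\zeta/L,\ 1\le i\le m\},$$
$$A\xi=(\xi_3,0,-\xi_1)/L,\qquad x_0=u=(0,0,L).$$
Then $0\in F$ and $Au=(1,0,0)$.

The vector $v(\lambda)$ is the projection of $(\lambda,0,0)$ onto $u-C$, a set containing $V\times\{0\}$. As $L\to\infty$, it stays bounded and its cluster points lie in $V\times\mathbb R$. Hence it tends to $v_\infty(\lambda)=(\lambda P_{V/\lambda}\,a,0)$. By (4.3), $\operatorname{res}(u)>e_m(s)-\delta$ for large $L$.

Apply Lemma 2.3(i) and (iii) with Lipschitz constant $1/L$ and $\lambda=\ell_j$. Together with Step 2, they give
$$\limsup_{L\to\infty}\langle d,u\rangle\le\Big(1-\frac{1-s}{1-s'}\Big)\|v_\infty(\ell_j)\|^2<0.$$
So for large $L$ we have $\langle d,u\rangle<0$ for all $m$ steps. When $x_n=u$, the vector $u-z_n$ is a nonnegative multiple of $d$. Step 4 of Theorem 3.2 now proves (ii). □

*Remark 4.2.* We have $e_1(s)=(1-s)/(1+s)$. Moreover, $\sigma^m\omega_m=\sqrt s\prod_{j<m}(1+s/\omega_j^2)$ converges to a finite positive limit, since $\omega_j\ge\sqrt s\,\sigma^{-j}$. Thus $e_m(s)\sim K(s)(1-s)^m$ with $K(s)>0$. For fixed $s$ and cuts retaining all solutions, the least number of distinct step sizes that guarantees limiting relative residual at most $\epsilon$ is therefore
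$$\frac{\log(1/\epsilon)}{\log(1/(1-s))}+O(1),\qquad\epsilon\downarrow0.$$
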